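# Learning Thresholds from Censored Feedback: The Tight Bound by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of actively learning a threshold $\gamma$ when an unknown reward $g(\gamma,v)$ is paid only if a latent value $v$ is at least $\gamma$. Zhang, Lin, Zheng, Feng, Teng and Deng showed that, under Lipschitz assumptions, finding an $\varepsilon$-optimal threshold takes $\tilde\Theta(1/\varepsilon^3)$ queries. We give a short, self-contained proof. The lower bound, which is the hard direction, follows from one induction on the number of queries and uses only the concavity of the logarithm. For failure probability $\delta$ it gives $\Omega(\varepsilon^{-3}\log\frac1\delta)$, which is optimal and strengthens the original $\Omega(\varepsilon^{-3}+\varepsilon^{-2}\log\frac1\delta)$. We also prove their impossibility theorem in one paragraph and recover their $\Theta(T^{2/3})$ regret bound.

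## 1 Introduction

A cutoff often has to be chosen without seeing the quantity it is compared with:

- A seller names a reserve price and never learns what a departing buyer would have paid.
- An employer announces a hiring bar and meets only the candidates who clear it.
- A crowdsourcing platform fixes the length of a task and hears only from workers willing to finish it.

In each case a higher cutoff can make an acceptance more valuable, but it also makes acceptances rarer. Zhang et al. [15] determined how many trials are needed to balance these effects. This paper gives a simpler proof of their answer.

### 1.1 The Model and Our Contribution

**The model in brief.** A query at $\gamma\in[0,1]$ draws a fresh value $v$ from an unknown distribution. It returns $g(\gamma,v)$ if $v\ge\gamma$, and $0$ otherwise. The learner wants a threshold whose expected reward is within $\varepsilon$ of the best, with probability at least $1-\delta$.

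**Our contributions.** The main theorem of [15] is the tight bound $\tilde\Theta(1/\varepsilon^3)$, and its difficulty lies in the lower bound. Our first contribution is a new proof of that bound. Take $n=\Theta(1/\varepsilon)$ instances whose good thresholds lie in disjoint intervals. Let $e_i$ be the probability that the learner misses the $i$th interval on the $i$th instance, and consider

$$\prod_{i=1}^n(\delta+e_i).$$

With no queries this product is at least $\delta(1+\delta)^{n-1}$. For a successful learner it is at most $(2\delta)^n$. One more query can lower its smallest achievable value only by a factor $e^{O(\varepsilon^2)}$. These three facts give the bound.

Our second contribution is simpler hard instances. For the lower bound we perturb the uniform distribution. For the impossibility theorem we use one point mass and one step function.

Table 1 lists the results, numbered as in [15]. The upper bounds and the online reduction follow the arguments of [15] and are included for completeness.

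| Reward / Value | Lipschitz CDF | General |
|---|---|---|
| Monotone | $\tilde\Theta(1/\varepsilon^3)$, Theorems 4.1 and 4.3 | Infinite, Theorem 3.1 |
| Right-Lipschitz | $\tilde\Theta(1/\varepsilon^3)$, Theorems 4.2 and 4.3 | $\tilde\Theta(1/\varepsilon^3)$, Theorems 4.2 and 4.3 |

*Table 1: The query complexities found in [15], all proved below.*

### 1.2 Related Works

The closest work is [15]. Its lower bound hides a small tent in a flat utility curve. It then bounds a Hellinger distance, tensorizes it, converts it to total variation, and adds up the testing costs of the possible locations. The testing bound is proved for repeated queries at one threshold, and the passage to adaptive learners is argued informally. We keep the tent idea. It descends from the constructions of Auer et al. [2] for bandits and of Kleinberg and Leighton [11] for pricing. See [13] for pricing queries and [3, 4, 6, 14] for related constructions.

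The shortest rigorous route we know in the literature is the standard bandit argument, which has five steps:

1. Run the learner on an unperturbed instance and count its expected queries in each interval.
2. Bound the Kullback–Leibler (KL) divergence of a single answer.
3. Extend this bound to whole transcripts by the chain rule.
4. Apply a testing inequality, such as those of Pinsker, Fano or Bretagnolle–Huber (see [9]).
5. Sum or average over the intervals.

Chen, Jin, Lu and Zhang [5, Theorem 15] give a general KL-based bound of this kind for pricing. It concerns constant confidence and, unlike ours, also covers the expected number of queries. Our proof keeps the two-line computation behind step 2 and replaces the other four steps by one induction. It needs no query counts, transcript distributions or testing inequality, and it treats small and large $\delta$ together.

Several ingredients are classical. Claim 4.1 below is the two-point Gibbs (Donsker–Varadhan) inequality combined with the bound of KL by $\chi^2$. The rate $n\varepsilon^{-2}\log\frac1\delta$ for $n$-armed bandits is due to Even-Dar, Mannor and Mansour [7] and to Mannor and Tsitsiklis [12]. Lower bounds of the form $n\log\frac1\delta$ for noisy decision trees go back to Feige et al. [8], and [16] gives a KL proof. We have not seen the potential $\prod_i(\delta+e_i)$ used for such bounds.

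## 2 Model

An *instance* consists of a value distribution $F$ on $[0,1]$ and a measurable reward function $g:[0,1]^2\to[0,1]$. A query at $\gamma\in[0,1]$ draws an independent $v\sim F$ and reveals only $b(\gamma,v)=g(\gamma,v)\mathbf 1_{v\ge\gamma}$. Write

$$U(\gamma)=\mathbb E_{v\sim F}[b(\gamma,v)].$$

A threshold $\gamma$ is *$\varepsilon$-optimal* if $U(\gamma)\ge\sup U-\varepsilon$. Algorithms may be adaptive and randomized.

**Definition 2.1 (estimator and query complexity).** Let $\mathcal G$ be a class of reward functions and $\mathcal C$ a class of distributions. An *$(\varepsilon,\delta)$-estimator* is an algorithm that, on every instance in $\mathcal G\times\mathcal C$, outputs an $\varepsilon$-optimal threshold with probability at least $1-\delta$. We write $\mathrm{QC}_{\mathcal G,\mathcal C}(\varepsilon,\delta)$ for the least $m$ such that some estimator makes $m$ queries.

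**Definition 2.2 (the classes).** Fix a constant $L\ge1$, known to the learner.

- $\mathcal C_{\rm ALL}$ contains all distributions on $[0,1]$, and $\mathcal C_{\rm LIP}$ those with an $L$-Lipschitz CDF.
- $g\in\mathcal G_{\rm MONO}$ if $g(y,v)-g(x,v)\ge0$ whenever $x\le y\le v$.
- $g\in\mathcal G_{\text{right-LIP}}$ if $g(y,v)-g(x,v)\le L(y-x)$ whenever $x\le y\le v$.
- $g\in\mathcal G_{\rm LIP}$ if $|g(y,v)-g(x,v)|\le L(y-x)$ whenever $x\le y\le v$.

## 3 Impossibility result: monotone rewards and general distributions

Monotonicity alone does not make learning possible, even if $g$ is nondecreasing in both arguments. This was stated in [15] for $\varepsilon\le1/8$.

**Theorem 3.1.** *For all $\varepsilon,\delta\in(0,1)$, we have $\mathrm{QC}_{\mathcal G_{\rm MONO},\mathcal C_{\rm ALL}}(\varepsilon,\delta)=\infty$.*

**High-level ideas.** As in [15], we place a jump of the reward at an atom of the distribution. No other feature of their construction is needed.

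*Proof.* For $\alpha\in(0,1)$, let $v=\alpha$ with probability one and let $g(\gamma,v)=\mathbf 1_{\gamma\ge\alpha}$. The feedback and the utility at $\gamma$ both equal $\mathbf 1_{\gamma=\alpha}$.

Take any algorithm with $m$ queries and answer $0$ to all of them. Its queries and its output are $m+1$ random variables, which together have at most countably many atoms. Choose an $\alpha$ that is not one of these atoms. On instance $\alpha$, the true run almost surely coincides with the all-zero run and outputs a threshold of utility $0$. The optimum is $1$. ∎

## 4 Tight Query Complexity under Lipschitz Assumptions

Both upper bounds start from the following identity, valid for $x\le y$:

$$U(y)-U(x)=\mathbb E\big[(g(y,v)-g(x,v))\mathbf 1_{v\ge y}\big]-\mathbb E\big[g(x,v)\mathbf 1_{x\le v<y}\big].\tag{1}$$

Let $\Gamma_K=\{0,\frac1K,\dots,1\}$.

### 4.1 Monotone rewards and Lipschitz distributions

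**Lemma 4.1.** *If $g\in\mathcal G_{\rm MONO}$ and $F\in\mathcal C_{\rm LIP}$, rounding a threshold up to $\Gamma_K$ lowers its utility by at most $L/K$.*

*Proof.* In (1), the first expectation is nonnegative and the second is at most $L(y-x)$. ∎

**Theorem 4.1.** $\mathrm{QC}_{\mathcal G_{\rm MONO},\mathcal C_{\rm LIP}}(\varepsilon,\delta)=O\big(\frac L{\varepsilon^3}\log\frac L{\varepsilon\delta}\big)$.

*Proof.* Let $K=\lceil 2L/\varepsilon\rceil$. Query each point of $\Gamma_K$ exactly $\lceil 8\varepsilon^{-2}\ln\frac{2(K+1)}\delta\rceil$ times, and output the point with the largest average feedback. By Hoeffding's inequality (Fact A.1) and a union bound, with probability at least $1-\delta$ every average is within $\varepsilon/4$ of its mean. In that case the output is within $\varepsilon/2$ of the best grid point. By Lemma 4.1, the best grid point is $\varepsilon/2$-optimal. ∎

### 4.2 Right-Lipschitz rewards and general distributions

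**Lemma 4.2.** *If $g\in\mathcal G_{\text{right-LIP}}$, rounding a threshold down to $\Gamma_K$ lowers its utility by at most $L/K$.*

*Proof.* In (1), the first expectation is at most $L(y-x)$ and the second is nonnegative. ∎

**Theorem 4.2.** $\mathrm{QC}_{\mathcal G_{\text{right-LIP}},\mathcal C_{\rm ALL}}(\varepsilon,\delta)=O\big(\frac L{\varepsilon^3}\log\frac L{\varepsilon\delta}\big)$.

*Proof.* Repeat the proof of Theorem 4.1 with Lemma 4.2 in place of Lemma 4.1. ∎

### 4.3 Lower Bound

The lower bound holds even when all the assumptions are imposed at once.

**Theorem 4.3.** *Let $L\ge2$ and $\mathcal G=\mathcal G_{\rm LIP}\cap\mathcal G_{\rm MONO}$. For every $\delta\in(0,1)$ and $0<\varepsilon\le(1-\delta)/128$,*

$$\mathrm{QC}_{\mathcal G,\mathcal C_{\rm LIP}}(\varepsilon,\delta)\ \ge\ \frac{1}{1500\,\varepsilon^3}\ln\frac1\delta .$$

*In particular, for any fixed $\delta_0<1$, the query complexity is $\Omega\big(\frac1{\varepsilon^3}+\frac1{\varepsilon^2}\log\frac1\delta\big)$ uniformly over $\delta\le\delta_0$.*

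**High-level ideas.** We choose a reward that makes the utility of the uniform distribution flat on $[0,\frac12]$. Each instance then shifts mass to the right inside its own short interval. At any threshold, all instances but at most one answer alike. Concavity of the logarithm handles those instances at no cost, and the remaining one costs $O(\varepsilon^2)$.

*Proof.* **The instances.** Let $n=\lfloor\frac1{16\varepsilon}\rfloor$, and choose disjoint open intervals $I_1,\dots,I_n\subset[\frac14,\frac12]$ of length $4\varepsilon$. Let $F_i$ have density $0$ on the left half of $I_i$, density $2$ on its right half, and density $1$ on the rest of $[0,1]$. All instances use the reward

$$g(\gamma,v)=r(\gamma)=\frac1{\max\{1,\,2(1-\gamma)\}}.$$

The function $r$ is nondecreasing and $2$-Lipschitz, and so is each CDF $F_i$.

Let $\Delta_i(\gamma)\in[0,2\varepsilon]$ be the distance from $\gamma$ to the complement of $I_i$. On instance $i$, a query at $\gamma$ returns $r(\gamma)$ with probability

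$$q_i(\gamma)=1-\gamma+\Delta_i(\gamma),$$

and returns $0$ otherwise. Since $q_i$ is nonincreasing, on $I_i$ it lies between $q_i(\frac12)=\frac12$ and $q_i(\frac14)=\frac34$.

The utility is $U_i(\gamma)=\min\{\frac12,1-\gamma\}+r(\gamma)\Delta_i(\gamma)$. It is at most $\frac12$ outside $I_i$. It exceeds $\frac12+\varepsilon$ at the midpoint of $I_i$, where $r>\frac12$. So every $\varepsilon$-optimal threshold of instance $i$ lies in $I_i$.

**The induction.** We need one inequality about real numbers.

**Claim 4.1.** *For $x,y>0$ and $p,q\in(0,1)$,*

$$\ln\big(qx+(1-q)y\big)\ \ge\ p\ln x+(1-p)\ln y-\frac{(q-p)^2}{q(1-q)}.$$

*Proof.* By concavity, the left side is at least $p\ln\frac{qx}p+(1-p)\ln\frac{(1-q)y}{1-p}$. Since $\ln t\ge1-1/t$,

$$p\ln\frac qp+(1-p)\ln\frac{1-q}{1-p}\ \ge\ (q-p)\Big(\frac pq-\frac{1-p}{1-q}\Big)=-\frac{(q-p)^2}{q(1-q)}.\qquad\square$$

For an algorithm $\mathcal A$, let $e_i(\mathcal A)$ be the probability that its output on instance $i$ lies outside $I_i$. Define

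$$\Phi(\mathcal A)=\sum_{i=1}^n\ln\big(\delta+e_i(\mathcal A)\big).$$

**Lemma 4.3.** *Every algorithm $\mathcal A$ with $m$ queries satisfies*

$$\Phi(\mathcal A)\ \ge\ \ln\delta+(n-1)\ln(1+\delta)-22\varepsilon^2m.$$

*Proof.* A randomized algorithm is a mixture of deterministic ones, and $\Phi$ is concave in $(e_1,\dots,e_n)$. So we may assume that $\mathcal A$ is deterministic. We induct on $m$.

If $m=0$, the output is a fixed point, which lies in at most one interval. At least $n-1$ of the $e_i$ therefore equal $1$, and the bound holds.

If $m\ge1$, let $\gamma$ be the first query. Let $\mathcal A^+$ and $\mathcal A^-$ be the algorithms with $m-1$ queries that $\mathcal A$ follows after the answers $r(\gamma)$ and $0$. Later queries use fresh values, so

$$\delta+e_i(\mathcal A)=q_i(\gamma)\big(\delta+e_i(\mathcal A^+)\big)+\big(1-q_i(\gamma)\big)\big(\delta+e_i(\mathcal A^-)\big).$$

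Put $p=1-\gamma$. If $\gamma\notin I_i$, then $q_i(\gamma)=p$, and concavity gives

$$\ln\big(\delta+e_i(\mathcal A)\big)\ \ge\ p\ln\big(\delta+e_i(\mathcal A^+)\big)+(1-p)\ln\big(\delta+e_i(\mathcal A^-)\big).$$

If $\gamma\in I_i$, Claim 4.1 gives the same inequality with a loss of at most $(2\varepsilon)^2/\frac3{16}\le22\varepsilon^2$. This case occurs for at most one $i$. Summing over $i$,

$$\Phi(\mathcal A)\ \ge\ p\,\Phi(\mathcal A^+)+(1-p)\,\Phi(\mathcal A^-)-22\varepsilon^2.$$

The induction hypothesis for $\mathcal A^+$ and $\mathcal A^-$ finishes the proof. $\square$

**The conclusion.** Suppose that $\mathcal A$ makes $m$ queries and succeeds with probability at least $1-\delta$ on each of the $n$ instances. Then every $e_i\le\delta$, so $\Phi(\mathcal A)\le n\ln(2\delta)$. Lemma 4.3 and $1+\delta\ge2\sqrt\delta$ give

$$22\varepsilon^2m\ \ge\ (n-1)\ln\frac{1+\delta}{2\delta}-\ln2\ \ge\ \frac{n-1}2\ln\frac1\delta-\ln2.$$

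The assumption on $\varepsilon$ gives $n-1\ge\frac1{16\varepsilon}-2\ge\frac3{64\varepsilon}$ and $\ln2\le\frac{1-\delta}{128\varepsilon}\le\frac1{128\varepsilon}\ln\frac1\delta$. Hence $22\varepsilon^2m\ge\frac1{64\varepsilon}\ln\frac1\delta$, and $22\cdot64<1500$. ∎

Enlarging the classes cannot reduce the query complexity, so Theorems 4.1–4.3 complete Table 1.

**Corollary 4.1.** *For fixed $L\ge2$ and $\delta\in(0,1)$, each of the three finite entries of Table 1 is $\tilde\Theta(1/\varepsilon^3)$.*

**Remark 4.1 (sharpness).** For fixed $L$, Theorem 4.3 is tight up to a constant throughout its range. Let $K=\lceil2L/\varepsilon\rceil$.

- For $\delta\le\frac12$, run median elimination (Fact A.2) on $\Gamma_K$ with accuracy $\varepsilon/2$.
- For $\delta>\frac12$, run it with accuracy $\varepsilon/2$ and confidence $\frac12$ on a uniformly random set of $\lceil2(1-\delta)(K+1)\rceil$ grid points. This set contains the best grid point with probability at least $2(1-\delta)$.

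Both are $(\varepsilon,\delta)$-estimators with $O(L\varepsilon^{-3}\ln\frac1\delta)$ queries. A restriction of the form $\varepsilon=O(1-\delta)$ is also necessary, because a random grid point succeeds with probability at least $1/(K+1)$ using no queries.

**Remark 4.2 (posted prices).** The instances of [15] use $g(\gamma,v)=\gamma$ and $L\ge13/4$. They too have binary feedback and disjoint intervals. Their acceptance probabilities agree with a common curve outside the intervals. Inside, they lie in $[\frac12,\frac34]$ and within $3\varepsilon$ of that curve. Taking $p$ to be the common curve, the same induction gives the bound for posted prices, with different constants.

## 5 Online learning

In round $t=1,\dots,T$, an adversary who has seen the earlier rounds picks an instance $(g_t,F_t)$ from a fixed pair of classes. The learner simultaneously picks $\gamma_t$ and then receives $b_t(\gamma_t,v_t)=g_t(\gamma_t,v_t)\mathbf 1_{v_t\ge\gamma_t}$, where $v_t\sim F_t$. The regret is

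$$\mathrm{Reg}_T=\sup_{\gamma\in[0,1]}\mathbb E\sum_{t=1}^T\big(b_t(\gamma,v_t)-b_t(\gamma_t,v_t)\big).$$

**Theorem 5.1.** *Fix $L\ge2$. One algorithm has regret $O(T^{2/3})$ for both $(\mathcal G_{\rm MONO},\mathcal C_{\rm LIP})$ and $(\mathcal G_{\text{right-LIP}},\mathcal C_{\rm ALL})$. Conversely, every algorithm has regret at least $T^{2/3}/512$ on some fixed instance with $g\in\mathcal G_{\rm LIP}\cap\mathcal G_{\rm MONO}$ and $F\in\mathcal C_{\rm LIP}$.*

*Proof.* For the upper bound, run Poly INF (Fact A.3) on $\Gamma_K$ with $K=\lceil T^{1/3}\rceil$. By Lemma 4.1 or 4.2, rounding a fixed comparator to the grid costs at most $L/K$ per round in expectation, and the direction of rounding is the same in every round. The regret is thus at most $LT/K+O(\sqrt{TK})=O(T^{2/3})$.

For the lower bound, take the instances in the proof of Theorem 4.3 with $\delta=\frac12$ and $\varepsilon=T^{-1/3}/256$. Run the online algorithm and output the threshold of a uniformly random round. This uses $T<\ln2/(1500\varepsilon^3)$ queries. So on one of the instances the output fails to be $\varepsilon$-optimal with probability above $\frac12$. The regret on that instance is at least $\varepsilon T/2=T^{2/3}/512$. ∎

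## A Basic tools

The following published results are used only for upper bounds.

**Fact A.1 (Hoeffding [10]).** The average of $s$ i.i.d. random variables in $[0,1]$ differs from their mean by more than $\eta$ with probability at most $2e^{-2s\eta^2}$.

**Fact A.2 (median elimination [7]).** Given $k$ arms with i.i.d. rewards in $[0,1]$, $\eta\in(0,1)$ and $\delta\in(0,\frac12]$, there is an algorithm that always uses $O(k\eta^{-2}\ln\frac1\delta)$ samples and, with probability at least $1-\delta$, returns an arm whose mean is within $\eta$ of the best. (This is used only in Remark 4.1.)

**Fact A.3 (Poly INF [1, Theorem 11]).** In the $k$-armed bandit game with $T$ rounds and rewards in $[0,1]$ chosen by an adaptive adversary, there is an algorithm whose expected total reward is at least the expected total reward of each fixed arm minus $O(\sqrt{Tk})$. (This is used only in Theorem 5.1.)
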